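\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}

\begin{document}
\title{Higher connectivity of fiber graphs of square tables with equal margins: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n\times n$ contingency tables whose rows and columns all sum to $r$ form a fiber graph under the basic Markov moves. Potka proved that this graph has connectivity $\binom n2$ for $r>2$, by a long case analysis of disjoint paths. We give a short proof that works for all $n\geq 2$ and $r\geq 1$. It covers the graph by translates of the graph of permutation matrices, and the only outside result it needs is Hall's marriage theorem.
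\end{abstract}

\section{Introduction}

This paper concerns the graph $G(n,r)$ of square contingency tables with equal margins. A vertex is a non-negative integer $n\times n$ matrix in which every row and every column sums to $r$. Two such matrices are adjacent when their difference is a \emph{Markov move}
\[
e_{il}+e_{kj}-e_{ij}-e_{kl},\qquad i\neq k,\quad j\neq l,
\]
where the $e_{ij}$ are the matrix units.

Random walks on graphs of this kind are used to test statistical hypotheses \cite{ds}, so one would like to know that the graphs have no small separating sets. Engstr\"om conjectured that, for a reduced Gr\"obner basis of a lattice ideal, the connectivity $\kappa$ of every sufficiently large fiber graph equals its minimum degree $\delta$; see \cite{potka}. Hemmecke and Windisch \cite{hw} showed that this fails in general. For $G(n,r)$ with $r>2$ the equality is the main theorem of Potka \cite[Theorem~2.9]{potka}. We give a new proof of that theorem, which includes $r=1$ and $r=2$ as well:

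\begin{mainthm}
For all $n\geq 2$ and $r\geq 1$, we have $\kappa(G(n,r))=\delta(G(n,r))=\binom n2$.
\end{mainthm}

Potka's proof, the only earlier one that we know of, uses Liu's criterion to reduce the problem to finding $\binom n2$ disjoint paths between two vertices at distance two. The paths are obtained by shifting a given path by Markov moves. Most of the work is a case analysis of the shifts that create negative entries or intersections, supported by degree estimates and a refinement of K\H{o}nig's theorem.

We keep K\H{o}nig's theorem and the idea of translating, but we translate the whole graph $G(n,1)$, and we translate it by the vertices of $G(n,r-1)$. Both summands are non-negative, so no negative entry can occur. The translates need not be disjoint, so there are no intersections to classify. When fewer than $\binom n2$ vertices are deleted, each translate stays connected, and at least one of the $n!$ parallel edges between two neighboring translates survives.

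The starting case $r=1$ is known. The graph $G(n,1)$ is the transposition network, whose connectivity is determined by Latifi and Srimani \cite{ls}; see also the more general \cite[Theorem~1.3]{kl}. We prove this case in full in Lemma~\ref{lem:perm}, using the induction over cosets that is customary for such networks (compare Akers and Krishnamurthy \cite{ak}). Joining copies of a graph along parallel edges is likewise a familiar device from the connectivity of Cartesian products, a subject going back to Sabidussi \cite{sabidussi}.

\subsection{Background from algebraic statistics}

A \emph{fiber} of an integer matrix $A$ consists of the non-negative integer solutions of $Au=b$, for a fixed $b$. Given a set of moves in the integer kernel of $A$, one obtains a \emph{fiber graph} by joining the solutions that differ by a move. For two-way tables, $A$ records the row and column sums. The moves above then correspond to the $2\times 2$ minors of a generic matrix, which form a reduced Gr\"obner basis of the toric ideal of $A$ \cite[Chapter~5]{sturmfels}. This is how $G(n,r)$ enters Engstr\"om's conjecture. Our proof uses none of this algebra, and does not assume that $G(n,r)$ is connected.

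\subsection{Notation from graph theory}

Our conventions are those of \cite{diestel}; in particular, connected graphs are non-empty. We write $V(G)$ for the vertex set of $G$, and $G-X$ for the graph left after deleting the vertices in $X$. A graph is \emph{$k$-connected} if it has more than $k$ vertices and deleting fewer than $k$ of them always leaves a connected graph. The largest such $k$ is $\kappa(G)$. Since deleting the neighbors of a vertex isolates it, $\kappa(G)\leq\delta(G)$. We identify a set of vertices with the subgraph that it induces.

\section{The fiber graphs}

The graph $G(1,r)$ is a single vertex and has connectivity $0=\binom 12$, so we assume $n\geq 2$ from now on. Then
\begin{equation}\label{eq:count}
n!\;\geq\; n(n-1)\;=\;2\binom n2\;>\;\binom n2 .
\end{equation}
The upper bound comes from a single vertex, as in \cite{potka}.

\begin{prop}\label{prop:upper}
For $r\geq 1$, we have $\kappa(G(n,r))\leq\delta(G(n,r))\leq\binom n2$.
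\end{prop}

\begin{proof}
A move is determined by the two positions from which it subtracts. At the diagonal matrix $rI$, both positions must be on the diagonal. Hence $rI$ has at most $\binom n2$ neighbors.
\end{proof}

Let $P=V(G(n,1))$ be the set of the $n!$ permutation matrices. The lower bound needs two facts about $P$. The first is classical, and we recall its usual derivation.

\begin{thm}[K\H{o}nig, \cite{konig}]\label{thm:konig}
For $r\geq 2$, every vertex $u$ of $G(n,r)$ can be written as $u=w+p$ with $w\in V(G(n,r-1))$ and $p\in P$.
\end{thm}

\begin{proof}
Hall's theorem \cite[Theorem~2.1.2]{diestel} says that a finite bipartite graph has a matching covering one side if, for every $s$, any $s$ vertices on that side have at least $s$ neighbors in total. Join row $i$ to column $j$ when $u_{ij}>0$. The entries in any $s$ rows sum to $sr$, and each column contributes at most $r$ to this sum, so these rows have at least $s$ neighbors. The resulting matching is a permutation matrix $p$ with $u-p\geq 0$.
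\end{proof}

The second fact is the case $r=1$ of the lower bound. Note that two permutation matrices are adjacent exactly when they differ by a swap of two columns.

\begin{lem}\label{lem:perm}
The graph $G(n,1)$ is $\binom n2$-connected.
\end{lem}

\begin{proof}
There are enough vertices by \eqref{eq:count}. We use induction on $n$, starting from the single edge $G(2,1)$. Let $n\geq 3$, put $k=\binom{n-1}2$, and let $X\subseteq P$ satisfy
\[
|X|\;\leq\;\binom n2-1\;=\;k+n-2 .
\]
Partition $P$ into the $n$ blocks $B_j=\{p\in P: p_{nj}=1\}$. Removing row $n$ and column $j$ identifies $B_j$ with $G(n-1,1)$. Thus every block is $k$-connected, and in particular has more than $k$ vertices. For $i\neq j$, swapping columns $i$ and $j$ gives a perfect matching between $B_i$ and $B_j$.

If $X$ misses some block, then that block is connected and every vertex outside it has a neighbor in it. So $G(n,1)-X$ is connected.

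Otherwise $X$ meets all $n$ blocks. Then it has at most $k-1$ vertices in any one block, and at most $k$ in any two blocks together. By the first bound, every block stays connected when $X$ is deleted. By the second, one of the more than $k$ matching edges between any two blocks survives. Again $G(n,1)-X$ is connected.
\end{proof}

We now pass from $r=1$ to all $r$.

\begin{thm}\label{thm:main}
For all $n\geq 2$ and $r\geq 1$, we have $\kappa(G(n,r))=\delta(G(n,r))=\binom n2$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:upper}, it is enough to prove that $G=G(n,r)$ is $\binom n2$-connected. We use induction on $r$, starting from Lemma~\ref{lem:perm}. Let $r\geq 2$, and let $X\subseteq V(G)$ satisfy $|X|<\binom n2$.

\medskip\noindent
\emph{One translate.} Let $w$ be a vertex of $G(n,r-1)$. Adjacency depends only on differences, so $w+P$ is a copy of $G(n,1)$ in $G$. In particular, $G$ has more than $\binom n2$ vertices. By Lemma~\ref{lem:perm}, the set $(w+P)\setminus X$ is non-empty and connected. Let $C(w)$ be the component of $G-X$ that contains it.

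\medskip\noindent
\emph{Neighboring translates.} Let $w$ and $w'$ be adjacent in $G(n,r-1)$. Then $w+p$ and $w'+p$ are adjacent in $G$ for each of the $n!$ matrices $p\in P$. At most $|X|$ choices of $p$ have $w+p\in X$, and at most $|X|$ have $w'+p\in X$. Since $2|X|<n!$ by \eqref{eq:count}, some $p$ gives an edge with neither end in $X$. Hence $C(w)=C(w')$.

\medskip
By induction $G(n,r-1)$ is connected, so all the $C(w)$ are the same component. By Theorem~\ref{thm:konig}, every vertex of $G-X$ lies in some translate $w+P$, and therefore in that component. Thus $G-X$ is connected.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ak}
S.~B. Akers and B.~Krishnamurthy.
On group graphs and their fault tolerance.
\emph{IEEE Trans. Comput.} C-36 (1987), no.~7, 885--888.

\bibitem{ds}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Ann. Statist.} 26 (1998), no.~1, 363--397.

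\bibitem{diestel}
R.~Diestel.
\emph{Graph Theory}, fourth edition.
Graduate Texts in Mathematics 173, Springer, 2010.

\bibitem{hw}
R.~Hemmecke and T.~Windisch.
On the connectivity of fiber graphs.
\emph{J. Algebr. Stat.} 6 (2015), no.~1, 24--45. arXiv:1405.0812.

\bibitem{konig}
D.~K\H{o}nig.
\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre.
\emph{Math. Ann.} 77 (1916), 453--465.

\bibitem{kl}
N.~Krishnan and R.~Li.
Vertex connectivity of friends-and-strangers graphs.
arXiv:2410.21334.

\bibitem{ls}
S.~Latifi and P.~K. Srimani.
Transposition networks as a class of fault-tolerant robust networks.
\emph{IEEE Trans. Comput.} 45 (1996), no.~2, 230--238.

\bibitem{potka}
S.~Potka.
Higher connectivity of fiber graphs of Gr\"obner bases.
\emph{J. Algebr. Stat.} 4 (2013), no.~1, 93--107.
Theorem numbers refer to arXiv:1209.1533.

\bibitem{sabidussi}
G.~Sabidussi.
Graphs with given group and given graph-theoretical properties.
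\emph{Canad. J. Math.} 9 (1957), 515--525.

\bibitem{sturmfels}
B.~Sturmfels.
\emph{Gr\"obner Bases and Convex Polytopes}.
University Lecture Series 8, American Mathematical Society, 1996.

\end{thebibliography}

\end{document}
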